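# Relative Efficiency of Ratio Matching and Pseudolikelihood: A Counterexample and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Marlin and de Freitas state that the asymptotic covariance of ratio matching lies between two multiples of that of pseudolikelihood, with constants determined by the one-variable conditional probabilities. This statement is false in general, so it has no proof at full strength. We show that it holds for all models on at most five binary variables, and that each of its two inequalities can fail for any larger number of variables. We also give a short projection argument for a corrected bound that holds in every dimension. The corrected constants involve the spectral gap of the Gibbs sampler, and their dependence on the gap has the best possible order.

## 1 Introduction

The likelihood of a discrete energy-based model contains a normalizing sum with exponentially many terms. Pseudolikelihood [Besag, 1975] and ratio matching [Hyvärinen, 2007] avoid this sum by fitting the conditional distribution of each variable given the rest. The first uses logarithmic loss and the second uses squared loss.

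Marlin and de Freitas [2011] asked how much the choice of loss affects statistical efficiency. Their main result, Theorem 5.1 of that paper, is a two-sided comparison of the asymptotic covariance matrices. Its proof bounds the weights in a sum of terms that can cancel. We show that this gap cannot be filled, and we know of no earlier correction.

Our analysis writes each estimating equation in terms of a Markov generator. This idea is due to Baddeley [2000], whose examples include pseudolikelihood. The closest recent work is that of Nagai and Yano [2026]. They give an operator and Dirichlet form representation for a class of estimators containing both of ours, and use an orthogonal decomposition to characterize full efficiency. Sections 3 and 4 derive the special case of this representation that we need.

Koehler et al. [2023] showed that a Poincaré inequality controls the efficiency of score matching and that sparse cuts can make it inefficient. Qin and Risteski [2024] extended the first result to more general diffusions. Our counterexample borrows the use of a sparse cut. Our projection argument adapts the orthogonality argument for Galerkin approximations [Céa, 1964].

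We prove three results: a counterexample, a corrected bound, and the original bound in dimensions up to five. The proofs use only finite-dimensional linear algebra and the Cauchy–Schwarz inequality.

## 2 Binary Energy-Based Models

Let $P_\theta(x)\propto\exp(-E_\theta(x))$ on $\mathcal X=\{0,1\}^D$, where the energy is finite and smooth in $\theta$. We assume that the model is well specified, with true distribution $P=P_{\theta^*}$.

Write $\langle f,g\rangle=\mathbb E_P[fg]$, with norm $\|\cdot\|$, and let $\mathcal H$ be the space of functions with mean zero. The components $S_i$ of the score $S=\nabla_\theta\log P_\theta|_{\theta^*}$ span a subspace $\mathcal F\subseteq\mathcal H$. We assume that they are linearly independent, as is necessary for the covariance matrices below to be defined.

Write $x\sim y$ if $x$ and $y$ differ in exactly one coordinate, and call such a pair an edge. For $x\sim y$ put

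$$q(x,y)=\frac{P(y)}{P(x)+P(y)},\qquad V(x,y)=q(x,y)\,q(y,x).$$

These are the one-variable conditional probabilities and their Bernoulli variances. Denote their extreme values by $q_{\min},q_{\max},V_{\min},V_{\max}$, and set

$$r=\frac{q_{\max}}{q_{\min}},\qquad \rho=\frac{V_{\max}}{V_{\min}}.$$

Since $q(x,y)+q(y,x)=1$, we have $q_{\max}=1-q_{\min}$ and $V_{\min}=q_{\min}q_{\max}$.

## 3 A Common Form for the Estimators

In this section we define a family of operators and use it to express asymptotic variances as squared norms.

### 3.1 Definition of the Operators

Given positive symmetric edge weights $w$, define

$$(Af)(x)=\sum_{y\sim x}w(x,y)\,q(x,y)\,\bigl(f(x)-f(y)\bigr).$$

Pairing the two orientations of each edge gives

$$\langle g,Af\rangle=\sum_{\text{edges }\{x,y\}}w(x,y)\,\frac{P(x)P(y)}{P(x)+P(y)}\,\bigl(f(x)-f(y)\bigr)\bigl(g(x)-g(y)\bigr).\tag{3.1}$$

Thus $A$ is self-adjoint and annihilates constants. It is positive definite on $\mathcal H$ because the cube is connected. All inverses and eigenvalues below are taken on $\mathcal H$.

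### 3.2 Asymptotic Covariance

The asymptotic covariance of the M-estimator with criterion $m_\theta$ is

$$\Sigma=H^{-1}JH^{-1},\qquad H=\mathbb E_P[\nabla^2m_{\theta^*}],\qquad J=\mathbb E_P[\nabla m_{\theta^*}\nabla m_{\theta^*}^T]$$

[van der Vaart, 2000, Ch. 5]. This is the matrix studied by Marlin and de Freitas. Rescaling $m_\theta$ does not change it.

Suppose that $\nabla m_\theta=AS$ at every $\theta$, with $A$ and $S$ computed from $P_\theta$. Then $\mathbb E_{P_\theta}[\nabla m_\theta]=0$ for all $\theta$. Differentiating this identity gives $H_{ij}=-\langle S_i,AS_j\rangle$.

For a vector $u$, the function $\psi_A=-u^TH^{-1}AS$ therefore satisfies

$$\psi_A\in A\mathcal F,\qquad \langle\psi_A,S_i\rangle=u_i,\qquad \|\psi_A\|^2=u^T\Sigma u.\tag{3.2}$$

For a one-parameter model with score $f$, we have simply

$$\Sigma=\frac{\|Af\|^2}{\langle f,Af\rangle^2}.\tag{3.3}$$

## 4 Applications

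Both estimators have this form. Let $R_d=P_\theta(x_d\mid x_{-d})$, and let $y$ be $x$ with coordinate $d$ flipped. Then $R_d=q(y,x)$ and $\nabla\log R_d=q(x,y)(S(x)-S(y))$.

### 4.1 Pseudolikelihood

The criterion is $m_\theta=\sum_d\log R_d$. Its gradient is $LS$, where $L$ is the operator with weights $w=1$.

The formula $Lf=\sum_d\bigl(f-\mathbb E_P[f\mid x_{-d}]\bigr)$ expresses $L$ as a sum of $D$ orthogonal projections, so its eigenvalues are at most $D$. Let $\lambda$ be the smallest one. Then $\gamma=\lambda/D$ is the spectral gap of the random-scan Gibbs sampler $I-L/D$.

### 4.2 Ratio Matching

The criterion is $m_\theta=-\frac12\sum_d(1-R_d)^2$. Its gradient is $\sum_dR_d(1-R_d)\nabla\log R_d=MS$, where $M$ is the operator with weights $w=V$. Writing $\preccurlyeq$ for the positive semidefinite order, Equation 3.1 gives

$$V_{\min}L\preccurlyeq M\preccurlyeq V_{\max}L.\tag{4.4}$$

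## 5 Relative Efficiency Results

The bound stated by Marlin and de Freitas is

$$\frac{V_{\min}^2}{q_{\max}^4}\,\Sigma^{PL}\preccurlyeq\Sigma^{RM}\preccurlyeq\frac{V_{\max}^2}{q_{\min}^4}\,\Sigma^{PL}.$$

Since $V_{\min}=q_{\min}q_{\max}$, this is the same as

$$r^{-2}\,\Sigma^{PL}\preccurlyeq\Sigma^{RM}\preccurlyeq\rho^2r^2\,\Sigma^{PL}.\tag{5.5}$$

### 5.1 A Counterexample

We join two heavy regions of the cube through a light middle layer, with a different conditional variance on each side.

**Theorem 5.1.** *For every $D\ge6$, each inequality in Equation 5.5 fails for some identifiable one-parameter exponential family. Moreover, as $D$ grows, $\Sigma^{RM}/\Sigma^{PL}$ can be arbitrarily large or arbitrarily small while $q_{\min},q_{\max},V_{\min},V_{\max}$ remain fixed.*

*Proof:* Let $D=2n$ and $r>s\ge1$. Write $|x|$ for the number of ones in $x$. Let $\mathcal X_-,\mathcal X_0,\mathcal X_+$ be the sets where $|x|<n$, $|x|=n$ and $|x|>n$, with indicators $1_-,1_0,1_+$. Define

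$$P(x)\propto\begin{cases}r^{\,n-|x|},&|x|\le n,\\ s^{\,|x|-n},&|x|\ge n,\end{cases}$$

and let $p_-,p_0,p_+$ be the probabilities of the three sets. Then $p_-\ge p_+$ and $q_{\max}/q_{\min}=r$.

Every edge meets exactly one of $\mathcal X_-$ and $\mathcal X_+$. Its variance is $V_{\min}=r/(1+r)^2$ in the first case and $V_{\max}=s/(1+s)^2$ in the second. Hence

$$M1_-=V_{\min}L1_-,\qquad M1_+=V_{\max}L1_+.\tag{5.6}$$

Put $\phi=1_-/p_--1_+/p_+\in\mathcal H$. Then $\langle1_-,\phi\rangle=1$, $\langle1_+,\phi\rangle=-1$ and $\|\phi\|^2\le2/p_+$.

For any nonzero $f\in\mathcal H$, the family $P_\theta\propto Pe^{\theta f}$ is identifiable and has score $f$ at $\theta^*=0$. First take $f=L^{-1}\phi$. Since $M$ is self-adjoint and annihilates constants, Equation 5.6 gives

$$\langle1_0,Mf\rangle=-\langle M1_-+M1_+,f\rangle=V_{\max}-V_{\min}.$$

By Cauchy–Schwarz, $\|Mf\|^2\ge(V_{\max}-V_{\min})^2/p_0$. Equations 3.3 and 4.4 now yield

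$$\frac{\Sigma^{RM}}{\Sigma^{PL}}\ge\frac{\|Mf\|^2}{V_{\max}^2\|\phi\|^2}\ge\Gamma,\qquad\text{where }\ \Gamma=\Bigl(1-\frac1\rho\Bigr)^2\frac{p_+}{2p_0}.\tag{5.7}$$

Next take $f=M^{-1}\phi$. The same steps give $\langle1_0,Lf\rangle=1/V_{\max}-1/V_{\min}$ and

$$\frac{\Sigma^{PL}}{\Sigma^{RM}}\ge\frac{V_{\min}^2\|Lf\|^2}{\|\phi\|^2}\ge\Gamma.$$

For $n=3$, choose $r=2s$ with $s\ge3$. Then $\rho=\frac{(1+2s)^2}{2(1+s)^2}$ lies in $(3/2,2)$ and $p_+/p_0\ge s^3/20$. Therefore

$$\Gamma\ge\frac{s^3}{360},\qquad r^2\le\rho^2r^2<16s^2.$$

At $s=10^4$, the first model violates the upper bound and the second violates the lower bound. For $D>6$, append independent bits with fixed odds $r$. This changes neither the asymptotic variances nor the constants.

Finally, fix any $r>s\ge1$ and let $n\to\infty$. Then $p_+/p_0\ge\frac12\bigl(4^n/\binom{2n}{n}-1\bigr)\to\infty$, so $\Gamma\to\infty$. $\square$

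The last step allows $r$ to be arbitrarily close to one. In high dimension, the bound can thus fail even when every conditional probability is close to $1/2$.

The offset $-\log P$ in the energy is also inessential. On two copies of the cube, take the linear energy

$$-\theta_1\bigl(\log P(x)+\log P(x')\bigr)-\theta_2\bigl(f(x)-f(x')\bigr),\qquad\theta^*=(1,0).$$

Under exchange of the copies, one score is even and the other is odd, so $H$ and $J$ are diagonal. The constants $r,\rho$ and the variance ratio for $\theta_2$ are the same as before.

Equation 5.7 locates the error in the original proof. In our notation, its first step asserts that $V_{\min}\|Lf\|\le\|Mf\|\le V_{\max}\|Lf\|$. However, the terms of $Lf$ can cancel while the reweighted terms of $Mf$ do not. The last step of that proof also multiplies semidefinite inequalities, which is not valid for general matrices.

### 5.2 A Corrected Bound

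The counterexample relies on a bottleneck, which the spectral gap detects. Including the gap gives a bound for every model.

**Theorem 5.2.** *Let $\eta=\min\bigl\{\frac12,\frac{\rho-1}{\rho+1}\bigr\}$. Then*

$$\bigl(1+\eta\sqrt{1/\gamma}\bigr)^{-2}\,\Sigma^{PL}\preccurlyeq\Sigma^{RM}\preccurlyeq\bigl(1+\eta\sqrt{\rho/\gamma}\bigr)^{2}\,\Sigma^{PL}.$$

*Proof:* Let $(A,B)$ be either $(L,M)$ or $(M,L)$. Fix $u$, and put $a=\psi_A$ and $b=\psi_B$. Give $\mathcal H$ the second inner product $\langle f,g\rangle_*=\langle f,A^{-1}g\rangle$.

By Equation 3.2, $a\in A\mathcal F$, and $\langle b-a,Af\rangle_*=\langle b-a,f\rangle=0$ for all $f\in\mathcal F$. Thus $a$ is the orthogonal projection of $b$ onto $A\mathcal F$ in this inner product. Pythagoras' theorem gives

$$\|a-\tfrac12b\|_*=\tfrac12\|b\|_*.$$

By Equation 4.4, the spectrum of $T=A^{1/2}B^{-1}A^{1/2}$ lies in an interval $[c,\rho c]$ with $c>0$. Put $t=2/(c+\rho c)$. The point $tAB^{-1}b$ belongs to $A\mathcal F$, so it is no closer to $b$ than $a$ is:

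$$\|a-b\|_*\le\|b-tAB^{-1}b\|_*=\|(I-tT)A^{-1/2}b\|\le\frac{\rho-1}{\rho+1}\,\|b\|_*.$$

Hence $\|a-\tau b\|_*\le\eta\|b\|_*$ for some $\tau\in\{\frac12,1\}$.

Let $\kappa_A$ be the ratio of the largest to the smallest eigenvalue of $A$. Returning to the original norm gives $\|a-\tau b\|\le\eta\sqrt{\kappa_A}\,\|b\|$, and so

$$\|a\|\le\bigl(1+\eta\sqrt{\kappa_A}\bigr)\|b\|.$$

We have $\kappa_L\le1/\gamma$ and, by Equation 4.4, $\kappa_M\le\rho/\gamma$. Squaring and applying Equation 3.2 proves both inequalities. $\square$

When all conditional variances agree, $\eta=0$ and the theorem gives $\Sigma^{RM}=\Sigma^{PL}$.

The order $1/\gamma$ cannot be improved on either side. In the six-variable examples, $P(x)\ge1/(64r^3)$ for all $x$. Applying Cauchy–Schwarz along a shortest path between the extrema of any $f\in\mathcal H$ gives

$$\|f\|^2\le(\max f-\min f)^2\le6\cdot128\,r^3\,\langle f,Lf\rangle.$$

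Thus $1/\gamma=O(s^3)$ as $s\to\infty$, while $\rho<2$ and the variance ratios are at least $s^3/360$.

### 5.3 The Original Constants

We now recover Equation 5.5 when the gap is not too small, and show that this is always so in low dimension.

**Theorem 5.3.** *Equation 5.5 holds whenever $\gamma\ge\frac38q_{\min}^2$, even with $\rho r^2$ in place of $\rho^2r^2$. This condition is satisfied by every model with $D\le5$.*

*Proof:* Write $q=q_{\min}$ and $\varepsilon=1-2q$, so that $r=1+\varepsilon/q$. Since $V_{\min}=(1-\varepsilon^2)/4$ and $V_{\max}\le1/4$,

$$\eta\le\min\Bigl\{\frac12,\frac{\varepsilon^2}{2-\varepsilon^2}\Bigr\}\le\varepsilon\sqrt{3/8}.$$

For the last inequality, use the first entry if $\varepsilon^2\ge2/3$ and the second otherwise. If $\gamma\ge\frac38q^2$, it follows that $1+\eta\sqrt{1/\gamma}\le r$, and hence $1+\eta\sqrt{\rho/\gamma}\le\sqrt\rho\,r$. Theorem 5.2 gives the first assertion.

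For the second it suffices to show that $\lambda\ge2q^2$, since then $\gamma\ge\frac25q^2$. Appending independent fair bits preserves $q$ and every existing eigenvalue of $L$, so we may assume $D=5$.

Let $Lf=\lambda f$ with $0\ne f\in\mathcal H$. Suppose that $f$ has maximum $\alpha$ at $x$ and minimum $-\beta$ at $y$, and scale it so that $\alpha+\beta=1$. The functions $h=\alpha-f$ and $h'=\beta+f$ are nonnegative and sum to one. Let $\sigma_j$ be the sum of $h$ over the points at Hamming distance $j$ from $x$. Define $\sigma_j'$ in the same way from $h'$ and $y$. At every point $z$,

$$\sum_{v\sim z}q(z,v)\bigl(h(v)-h(z)\bigr)=\lambda f(z)\le\lambda\alpha.\tag{5.8}$$

Taking $z=x$ gives $q\sigma_1\le\lambda\alpha$. Summing Equation 5.8 over the five neighbors of $x$ gives

$$2q\sigma_2\le5\lambda\alpha+5(1-q)\sigma_1\le5\lambda\alpha/q.$$

The same estimates hold for $h'$ with $\beta$ in place of $\alpha$. Therefore

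$$\sigma_1+\sigma_1'\le\frac\lambda q,\qquad\sigma_2+\sigma_2'\le\frac{5\lambda}{2q^2}.$$

Suppose first that $x$ and $y$ are at distance $1$, $2$, $3$ or $4$. The balls of radius two around them share $10$, $10$, $6$ or $6$ points, respectively. Summing $h+h'=1$ over these points and using $q\le1/2$ gives

$$6\le\frac\lambda q+\frac{5\lambda}{2q^2}\le\frac{3\lambda}{q^2}.$$

Suppose instead that the distance is $5$. There are thirty edges $(z,v)$ with $z$ at distance two from $x$ and $v$ at distance two from $y$. Sum Equation 5.8 over the ten such points $z$. Each has two further edges, directed towards $x$, and each of these contributes at least $-h(z)$. This gives the first inequality below, and the second follows by symmetry:

$$\sum_{(z,v)}q(z,v)\bigl(f(z)-f(v)\bigr)\le10\lambda\alpha+2\sigma_2,$$

$$\sum_{(z,v)}q(v,z)\bigl(f(z)-f(v)\bigr)\le10\lambda\beta+2\sigma_2'.$$

Now $q(z,v)+q(v,z)=1$ and $f(z)-f(v)=1-h(z)-h'(v)$, and each endpoint lies on three of the thirty edges. The left sides therefore sum to $30-3(\sigma_2+\sigma_2')$. Adding the inequalities and rearranging gives

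$$6\le2\lambda+\sigma_2+\sigma_2'\le2\lambda+\frac{5\lambda}{2q^2}\le\frac{3\lambda}{q^2}.$$

In both cases $\lambda\ge2q^2$. $\square$

The simulations of Marlin and de Freitas used $D=3$. By Theorem 5.3, no choice of parameters in those simulations could have violated the stated bound.

## 6 Conclusions and Future Work

The bound of Marlin and de Freitas holds for all well-specified models on $\{0,1\}^D$ exactly when $D\le5$. No constants depending only on the extreme conditional probabilities and variances work in all dimensions. A valid comparison follows from viewing the influence function of each estimator as a projection of that of the other. Its cost is of order $1/\gamma$, and this order is attained in both directions.

Our counterexamples are not restricted to pairwise interactions. It would be useful to know whether a comparison without the spectral gap holds for pairwise models of bounded degree.
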